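# Counting the Equilibria of Uniform Neighbourhood Balancing Games on Paths and Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a symmetric α-uniform neighbourhood balancing game, a player pays the mass on its own vertex plus α times the mass on the adjacent vertices. We ask how the number of equilibria depends on α, and we answer for paths and cycles. For every α > 1/2, we describe all their equilibria from the continued fraction of the number ω ∈ (1/4, 1/2) given by 2α cos(2πω) = −1. We prove that on every path and every cycle, the number of supports of equilibria is a non-decreasing function of α. This fails on a tree with 25 vertices. For α > 1/2, the number of supports grows exponentially with the length. Its growth rate is strictly increasing in α, is discontinuous exactly when ω is rational, and increases only by these jumps.

## 1. Introduction

You enter a waiting room with one long row of benches. Nobody likes a crowded bench, and nobody much likes a crowd on the next bench either. After some shuffling, everyone has settled down. How many seating patterns could you be looking at? Can all the benches be in use? If the visitors become slightly less sociable, do patterns appear or disappear?

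Suppose that a person on the next bench is three quarters as annoying as a person on yours. Then a row of $n\le 100$ benches can be entirely in use exactly when

$$n\in\{1,2,4,7,10,18,29,40,70\}.$$

We shall see that this list comes from the continued fraction of $\arccos(-2/3)/2\pi$.

### 1.1 Our model and results

We work with the neighbourhood balancing games (NBGs) of Auger, Cohen and Lobstein [2], in the symmetric $\alpha$-uniform case. A unit mass of infinitesimal players is spread over the vertices of an undirected graph $\Gamma$, and the cost of vertex $i$ is

$$C_i(x)=x_i+\alpha\sum_{j\sim i}x_j .$$

Equilibria may form a continuum, so we count their supports. Let $N(\Gamma,\alpha)$ be the number of vertex sets that support an equilibrium. Our question is how $N(\Gamma,\alpha)$ varies with $\alpha$.

We answer it for the path $P_n$ and the cycle $C_n$ (always with $n\ge3$ for cycles). The interesting range is $\alpha>1/2$. There we define $\omega\in(1/4,1/2)$ by

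$$2\alpha\cos(2\pi\omega)=-1,$$

and we call $\alpha$ *resonant* if $\omega$ is rational. The resonant values are dense in $(1/2,\infty)$. Our results are the following.

- **Structure** (Theorems 3.2 and 3.3). For $\alpha>1/2$, the gaps between uncharged vertices are denominators of the Stern–Brocot approximations of $\omega$. Two gaps can be adjacent exactly when their approximation errors have a nonnegative sum. If $\alpha$ is not resonant, each support carries a single equilibrium.
- **Monotonicity** (Theorem 4.3). For each $n$, both $N(P_n,\alpha)$ and $N(C_n,\alpha)$ are non-decreasing on $[0,\infty)$. This does not extend to trees.
- **Growth** (Theorem 5.1). For $\alpha>1/2$, both numbers are of order $\rho(\alpha)^n$. The function $\rho$ is a devil's staircase: it is strictly increasing, it jumps exactly at the resonant values, and it increases in no other way.

### 1.2 State of the art

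Auger, Cohen and Lobstein [2] examine paths with at most five vertices, and then paths and cycles for $\alpha=1/2$ and $\alpha=1$. They notice that $P_4$ has infinitely many equilibria when $\alpha=(\sqrt5-1)/2$. They find no pattern in the determinants of their linear systems, and they leave general $\alpha$ untreated.

After rescaling, the equilibria are those of the network games with linear best responses of Bramoullé, Kranton and D'Amours [4]. These authors prove uniqueness when $\alpha<1/|\lambda_{\min}|$, where $\lambda_{\min}$ is the least eigenvalue of the graph. This covers $\alpha<1/2$ on paths and cycles.

The closest works concern equilibria that are stable under a dynamics. In a Lotka–Volterra model with the same equations, Marcus, Turner and Bunin [7] determine which chains of charged vertices are feasible and stable. For $\alpha>1/2$, these are single vertices and chains of even length $2k$ with $\alpha<1/(2\cos\frac{\pi}{2k+1})$. Misiak and Dziubiński [8] characterize the stable equilibria on paths for almost every $\alpha\le1$. They find that their number grows like $1.2365^n$ throughout the interval $(\sqrt5-1)/2<\alpha<1$. Cutting an equilibrium into blocks, with one inequality at each junction, is an idea already present in these works.

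We count all equilibria, stable or not. For $\alpha\le1$ they are all *strong* in the sense of [2], since moving a mass $\epsilon$ to a vertex raises its cost by at least $(1-\alpha)\epsilon$. The stability thresholds above form a single sequence of resonances, $\omega=k/(2k+1)$, whereas the full count responds to every rational. To our knowledge, the link with continued fractions, the monotonicity and the staircase are new.

Lemma 2.3 is a classical fact on one-sided approximation (see [6]), which we prove in the form we need. The generating function methods are standard [5]. Devil's staircases indexed by the rationals are well known for ground states of one-dimensional lattice models [1, 3].

### 1.3 Outline of the paper

Section 2 attaches an alphabet to each $\alpha>1/2$. Section 3 describes the equilibria as words over this alphabet and derives the price of anarchy of long paths. Section 4 counts the words and proves monotonicity. Section 5 studies the growth rate.

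## 2. Uniform NBGs and their alphabets

### 2.1 Equilibria

A *mass distribution* is a nonnegative vector $x$ with sum $1$. Vertex $i$ is *charged* if $x_i>0$, and the charged vertices form the *support*. The distribution is an *equilibrium* if every charged vertex has minimum cost. An equilibrium always exists [2].

Dividing an equilibrium by its minimum cost, which is positive, gives a solution of

$$y_i\ge0,\qquad C_i(y)\ge1,\qquad y_i>0\Rightarrow C_i(y)=1\qquad\text{for all }i. \tag{1}$$

Conversely, a solution $y$ has $|y|=\sum_i y_i>0$, and $y/|y|$ is an equilibrium of cost $1/|y|$. We identify equilibria with solutions of (1).

The case $\alpha\le1/2$ is simple. If $A$ is the adjacency matrix, two solutions of (1) satisfy $(y-y')^{\mathsf T}(I+\alpha A)(y-y')\le0$. On paths and cycles, $I+\alpha A$ is positive definite for $\alpha\le 1/2$, except on even cycles at $\alpha=1/2$. In that case it is semidefinite and its kernel is spanned by the alternating vector. The solutions are then $(\frac12+t,\frac12-t,\dots)$ with $|t|\le\frac12$. Hence, for $\alpha\le1/2$, there are three supports on even cycles at $\alpha=1/2$, and one support in all other cases.

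Until further notice, $\alpha>1/2$. Note that $\omega$ decreases when $\alpha$ increases.

### 2.2 The alphabet

We run the Stern–Brocot procedure on $\omega$. Step $0$ has endpoints $0/1$ and $1/2$. At a step with endpoints $p_L/q_L<\omega<p_U/q_U$, we form the mediant $(p_L+p_U)/(q_L+q_U)$. If it equals $\omega$, this step is the last one. Otherwise the mediant replaces the endpoint on its own side of $\omega$, and that endpoint is *discarded* at this step.

The fractions that occur are convergents and intermediate fractions of the continued fraction of $\omega$. Their denominators are distinct. We call these denominators *letters*, and we write $\mathcal Q$ for the set of letters. The *error* of the letter $q$, coming from the fraction $p/q$, is

$$e_q=p-q\omega .$$

The letter is *upper* if $e_q>0$ and *lower* if $e_q<0$. If $\omega=P/Q$ in lowest terms, then $Q$ is a letter with $e_Q=0$, and we call it *neutral*.

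Two letters $q,q'$, possibly equal, are *compatible* if $e_q+e_{q'}\ge0$. A word is *admissible* if any two consecutive letters are compatible. Its *weight* is the sum of its letters.

Let $\mathcal Q_j$ be the set of letters not discarded before step $j$. It consists of $q_L$, $q_U$, and letters that are at least $q_L+q_U$. We abbreviate the errors of the two endpoints to $e_L$ and $e_U$.

**Lemma 2.1.**

1. At each step, $q_Le_U-q_Ue_L=1$, and $(p_L,q_L),(p_U,q_U)$ form a basis of $\mathbb Z^2$. If $\omega=P/Q$, then $e_U=-e_L=1/Q$ at the last step.
2. Every letter satisfies $|e_q|<1/2$.
3. An upper letter discarded at step $j$ is compatible with every letter of $\mathcal Q_j$. A lower letter discarded at step $j$ is compatible with no letter of $\mathcal Q_j$.

*Proof.* We have $q_Le_U-q_Ue_L=q_Lp_U-q_Up_L$. This equals $1$ at step $0$ and is preserved by each step. The error of the mediant is $e_L+e_U$. It vanishes at a last step, which gives item 1.

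At any other step, the mediant replaces the endpoint whose error is larger in absolute value, and its own error is strictly smaller in absolute value. By induction, the letter discarded at step $j$ has a strictly larger $|e_q|$ than every letter of $\mathcal Q_{j+1}$. This gives item 3. It also gives item 2, since $|e_1|=\omega<1/2$ and $e_2=1-2\omega<1/2$. ∎

**Lemma 2.2.** The alphabet consists of the letter $2$, finitely many lower letters compatible with no letter, and a set $\mathcal A$ of other letters, all compatible with $2$. The set $\mathcal A$ contains an odd letter.

*Proof.* As long as the upper endpoint is $1/2$, the mediants are $1/3,2/5,3/7,\dots$, which tend to $1/2$. So we reach a step that either discards $2$ or is the last one. The letters discarded earlier are lower, and by Lemma 2.1 they are compatible with nothing. All remaining letters satisfy $|e_q|\le e_2$. The lower endpoint at this step has an odd denominator. ∎

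### 2.3 A first example

For $\alpha=3/4$ we have $\omega\approx0.3661398$. The alphabet begins as follows, and its next letter is $112$.

| $q$ | 1 | 2 | 3 | 5 | 8 | 11 | 19 | 30 | 41 | 71 |
|---|---|---|---|---|---|---|---|---|---|---|
| $e_q$ | −.366 | .268 | −.098 | .169 | .071 | −.028 | .043 | .016 | −.012 | .004 |

The admissible words of weight $8$ are $(2,2,2,2)$, $(3,2,3)$, $(3,5)$, $(5,3)$ and $(8)$. We shall see that they give the five equilibria of $P_7$. The last one is $y=\frac1{79}(58,28,10,64,10,28,58)$.

### 2.4 One-sided approximations

**Lemma 2.3.** Let $p$ and $q\ge1$ be integers, and let $e=p-q\omega$ satisfy $0<|e|<1/2$. The following are equivalent:

- (a) $q$ is a letter and $e=e_q$;
- (b) there are no integers $h,k$ with $0<k<q$ such that $h-k\omega$ lies in the closed interval between $0$ and $e$.

*Proof.* Fix a step and a pair $(h,k)$ with $1\le k<q_L+q_U$. Write $(h,k)=u(p_L,q_L)+v(p_U,q_U)$ with integers $u,v$. Then either $u\le0<v$ or $v\le0<u$. Since $h-k\omega=ue_L+ve_U$, we obtain

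$$h-k\omega\notin[e_L,e_U]\quad\text{unless $(h,k)$ is one of the two endpoints.} \tag{2}$$

Assume (a), and apply (2) at a step where $p/q$ is an endpoint. The other endpoint has an error of the opposite sign, so (b) follows.

Assume (b). If $q\le2$, then $|e|<1/2$ forces $p/q$ to be $0/1$ or $1/2$. So let $q\ge3$. If $\omega=P/Q$, then $q<Q$: indeed $q=Q$ would make $e$ an integer, and for $q>Q$ the pair $(P,Q)$ would contradict (b). Hence there is a first step with $q<q_L+q_U$, and at this step $q_L,q_U\le q$.

Suppose that $(p,q)$ is not an endpoint. By (2), $e>e_U$ or $e<e_L$. In the first case, $q_U\ne q$ because $0<e-e_U<1$, so $(p_U,q_U)$ contradicts (b). The second case is symmetric. ∎

## 3. Structure of equilibria

### 3.1 Blocks

A *block of span* $q\ge1$ is a sequence $(y_0,\dots,y_q)$ with $y_0=y_q=0$ such that, for $0<k<q$, we have $y_k>0$ and

$$y_k+\alpha(y_{k-1}+y_{k+1})=1 . \tag{3}$$

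Thus a block has $q-1$ charged vertices. A block of span $1$ consists of two adjacent uncharged vertices.

Put $\theta=2\pi\omega$ and $\kappa=\sin\theta/(1+2\alpha)>0$. For $|t|<1/2$ and $k\in\mathbb Z$, define

$$Y_k(t)=\frac{1-\cos k\theta+\tan(\pi t)\sin k\theta}{1+2\alpha}
=\frac{2\sin(\pi k\omega)\,\sin(\pi(k\omega+t))}{(1+2\alpha)\cos \pi t}. \tag{4}$$

Since $2\alpha\cos\theta=-1$, this sequence satisfies (3) for all $k$. Moreover,

$$Y_0(t)=0,\qquad Y_{\pm1}(t)=\frac1{2\alpha}\pm\kappa\tan\pi t .$$

So every solution of (3) with $y_0=0$ equals $Y(t)$ for exactly one $t$.

The *left phase* $t$ and the *right phase* $t'$ of a block are the numbers in $(-1/2,1/2)$ defined by

$$y_1=\frac1{2\alpha}+\kappa\tan\pi t,\qquad y_{q-1}=\frac1{2\alpha}+\kappa\tan\pi t' .$$

**Proposition 3.1.** The blocks are exactly the following:

- for each non-neutral letter $q$, the sequence $(Y_k(e_q))_{0\le k\le q}$, whose phases both equal $e_q$;
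- if $\omega=P/Q$, the sequences $(Y_k(t))_{0\le k\le Q}$ with $|t|<1/Q$, whose phases are $t$ and $-t$.

*Proof.* By the product in (4), $Y_k(t)>0$ if and only if no integer lies in the closed interval between $k\omega$ and $k\omega+t$. Equivalently, no number $h-k\omega$ with $h\in\mathbb Z$ lies in the closed interval between $0$ and $t$. Also, $Y_q(t)=0$ if and only if $q\omega$ or $q\omega+t$ is an integer.

Suppose that $q\omega\notin\mathbb Z$. Then a block of span $q$ has $t=p-q\omega\ne0$ for an integer $p$, and positivity is condition (b) of Lemma 2.3. So there is a block exactly when $q$ is a letter, and then $t=e_q$. In this case $Y_k(t)$ is a constant multiple of $\sin(\pi k\omega)\sin(\pi(q-k)\omega)$. The block is therefore symmetric, and its phases agree.

Suppose that $q\omega\in\mathbb Z$. Then $\omega=P/Q$ and $Q$ divides $q$. Since $Y_Q(t)=0$, we must have $q=Q$. For $0<k<Q$, the numbers $h-k\omega$ run through $\frac1Q\mathbb Z\setminus\mathbb Z$, so positivity means $|t|<1/Q$. Finally, $Y(t)$ has period $Q$, so $y_{Q-1}=Y_{-1}(t)$. ∎

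Consider an uncharged vertex between a block with right phase $t$ and a block with left phase $t'$. Its cost is

$$1+\alpha\kappa(\tan\pi t+\tan\pi t'). \tag{5}$$

Hence it satisfies (1) if and only if $t+t'\ge0$.

### 3.2 Paths

Add two uncharged vertices $0$ and $n+1$ to $P_n$. Given a set $S$ of charged vertices, list the uncharged ones as $0=i_0<i_1<\dots<i_k=n+1$. The *word of* $S$ is $(i_1-i_0,\dots,i_k-i_{k-1})$. It has weight $n+1$ and determines $S$.

**Theorem 3.2.** Let $\alpha>1/2$. A set supports an equilibrium of $P_n$ if and only if its word is an admissible word over $\mathcal Q$.

The equilibria with this support are obtained by concatenating blocks. Each non-neutral letter $q$ receives the block $Y(e_q)$. Each maximal run of $m$ neutral letters receives blocks $Y(t_1),\dots,Y(t_m)$, for any choice of

$$-1/Q<t_1\le\dots\le t_m<1/Q .$$

*Proof.* By (1) and (5), an equilibrium is a concatenation of blocks such that the two phases at each junction have a nonnegative sum. Proposition 3.1 lists the blocks, and there are three kinds of junction.

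Between two non-neutral letters, the condition is compatibility.

Between a neutral letter and a non-neutral letter $q$, note that $e_q$ is a nonzero multiple of $1/Q$. Its absolute value therefore exceeds that of the neutral phase. So the condition holds exactly when $e_q>0$, whatever the neutral phase is. This is again compatibility.

Between two neutral letters, which are compatible, the condition reads $-t_s+t_{s+1}\ge0$. It can always be met. ∎

### 3.3 Cycles

A nonempty set of uncharged vertices of $C_n$ defines a cyclic word of gaps, of weight $n$. This word is *cyclically admissible* if it is admissible and its last letter is compatible with its first.

**Theorem 3.3.** Let $\alpha>1/2$. A proper subset of the vertices supports an equilibrium of $C_n$ if and only if its cyclic word is cyclically admissible over $\mathcal Q$. The equilibria are as in Theorem 3.2, except that all the $t_s$ are equal when all letters are neutral.

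The full vertex set is always a support. It carries only the constant equilibrium if $n\omega\notin\mathbb Z$. Otherwise it carries all the positive vectors of the form

$$y_k=(1+u\cos k\theta+v\sin k\theta)/(1+2\alpha),\qquad u,v\in\mathbb R.$$

*Proof.* For a proper subset, the proof of Theorem 3.2 applies. If all letters are neutral, the conditions become $t_1\le\dots\le t_m\le t_1$. With full support, $y$ is a positive $n$-periodic solution of (3). The displayed formula gives all solutions of (3), and those with $(u,v)\ne(0,0)$ are $n$-periodic exactly when $n\omega\in\mathbb Z$. ∎

In particular, for $\alpha>1/2$, some path or cycle has infinitely many equilibria if and only if $\alpha$ is resonant. If $\omega=P/Q$, the shortest such path is $P_{Q-1}$. The family found in [2] on $P_4$ corresponds to $\omega=2/5$. For non-resonant $\alpha$, the numbers $N(P_n,\alpha)$ and $N(C_n,\alpha)$ count the equilibria themselves.

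### 3.4 Fully charged paths

**Corollary 3.4.** For $\alpha>1/2$, the path $P_n$ has an equilibrium with full support if and only if $n+1\in\mathcal Q$. The only path that has no such equilibrium for any $\alpha>1/2$ is $P_5$.

*Proof.* The first claim is Theorem 3.2 for one-letter words.

Apart from $0/1$, the fractions met by the procedure are reduced and lie in $[1/4,1/2]$. So $6$ is never a letter. The number $2$ is always a letter, and $4$ is one when $\omega<1/3$. For any other $q\ge3$, take $\omega=p/q$, where $p=(q-1)/2$ if $q$ is odd, $p=q/2-1$ if $q\equiv0\pmod 4$, and $p=q/2-2$ if $q\equiv2\pmod 4$. This fraction is reduced and lies in $(1/4,1/2)$. ∎

### 3.5 The price of anarchy

The utilitarian social cost of $x$ is $\sum_i x_iC_i(x)$, and the egalitarian one is the largest cost of a charged vertex. The price of anarchy is the ratio of the worst equilibrium cost to the optimal social cost. On long paths, it does not depend on the arithmetic of $\omega$.

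**Corollary 3.5.** For $\alpha>1/2$ and both social costs, the price of anarchy of $P_n$ tends to $\alpha+1/2$ as $n\to\infty$.

*Proof.* With $x_0=x_{n+1}=0$, both social costs are at least $\frac12\sum_{i=0}^n(x_i+x_{i+1})^2\ge 2/(n+1)$. The uniform distribution on the odd vertices costs at most $2/n$. So the optimum is asymptotic to $2/n$.

For an equilibrium $y$ with word $(q_1,\dots,q_k)$, we have $(1+2\alpha)|y|=\sum_iC_i(y)+\alpha(y_1+y_n)\ge n$. By (5), this quantity equals

$$n+1+2\alpha\kappa\sum_s\tan\pi e_{q_s}.$$

It remains to find admissible words for which the sum is $o(n)$.

There is a letter $q$ with $e_q\ge0$ arbitrarily small. For rational $\omega$, take $Q$. For irrational $\omega$, both endpoints are replaced infinitely often, and $e_U<1/q_L\to0$. Let $q_0\in\mathcal A$ be odd. Every large weight $n+1$ is attained by an admissible word made of copies of $q$, then a bounded positive number of copies of $2$, then possibly $q_0$. For this word, the sum is at most $(n+1)\tan\pi e_q+O(1)$, where the constant depends on $q$ and $q_0$. Hence the worst equilibrium cost is asymptotic to $(1+2\alpha)/n$. ∎

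## 4. The number of equilibria

### 4.1 A recursion

We compare power series coefficient by coefficient. For a series $F$ without constant term, put

$$\Lambda(F)=\frac{zF'}{1-F}=-z\frac{d}{dz}\log(1-F).$$

If $F$ counts pieces by length, then $\Lambda(F)$ counts the ways of cutting a labelled cycle into such pieces. Indeed, $zF'$ counts the piece covering a fixed edge, together with the position of that edge in it. The map $\Lambda$ is monotone on series with nonnegative coefficients.

Let $G_j(z)$ count by weight the admissible words over $\mathcal Q_j$, including the empty word. Let $[z^n]K_j(z)$ be the number of nonempty subsets of $\mathbb Z/n\mathbb Z$ whose gaps form a cyclically admissible word over $\mathcal Q_j$. By Theorems 3.2 and 3.3,

$$N(P_n,\alpha)=[z^{n+1}]G_0,\qquad N(C_n,\alpha)=1+[z^n]K_0 .$$

**Proposition 4.1.** Let $q$ be the letter discarded at step $j$.

- If $q$ is lower, then $G_j=G_{j+1}+z^q$ and $K_j=K_{j+1}$.
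- If $q$ is upper, then $G_j=\dfrac{G_{j+1}}{1-z^qG_{j+1}}$ and $K_j=K_{j+1}+\Lambda(z^qG_{j+1})$.

*Proof.* We use Lemma 2.1. A lower $q$ occurs only as a one-letter word, which is not cyclically admissible. For an upper $q$, cut a word just before each occurrence of $q$. Between consecutive occurrences, and at the ends, stand arbitrary admissible words over $\mathcal Q_{j+1}$. ∎

Both operations are monotone in the pair $(G_{j+1},K_{j+1})$.

### 4.2 Crossing a resonance

Fix a resonant value $\alpha_0$ with $\omega=P/Q$. Let $j$ be its last step, and put

$$a=z^{q_L},\qquad b=z^{q_U},\qquad c=ab=z^Q .$$

For $\alpha$ close to $\alpha_0$, the steps before $j$ are the same as for $\alpha_0$. Define

$$B^-=b\,\frac{1+c}{1-c},\qquad F^0=a+\frac1{1-c},\qquad F^+=\frac{1+a}{1-c},$$

and

$$\begin{aligned}
T^-&=a+\frac{1+c}{1-B^-}, & K^-&=\Lambda(B^-),\\
T^0&=\frac{F^0}{1-bF^0}, & K^0&=\Lambda(c)+\Lambda(bF^0),\\
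T^+&=\frac{F^+}{1-bF^+}, & K^+&=\Lambda(c)+\Lambda(bF^+).
\end{aligned}$$

**Proposition 4.2.** At $\alpha_0$ we have $(G_j,K_j)=(T^0,K^0)$. Each coefficient of $(G_j,K_j)$ eventually equals that of $(T^-,K^-)$ as $\alpha\uparrow\alpha_0$, and that of $(T^+,K^+)$ as $\alpha\downarrow\alpha_0$. Moreover,

$$T^-\le T^0\le T^+,\qquad K^-\le K^0\le K^+ .$$

The radii of convergence of $T^-,T^0,T^+$ satisfy $1>R^->R^0>R^+$, and each series diverges at its radius.

*Proof.* **At $\alpha_0$.** The letters of $\mathcal Q_j$ are $q_L,q_U,Q$, with errors $-1/Q,1/Q,0$. The letter $q_U$ is compatible with all three. The admissible words avoiding it are $q_L$ alone and the powers of $Q$. They are counted by $F^0$, and cyclically by $\Lambda(c)$. Cutting at $q_U$ as in Proposition 4.1 gives $(T^0,K^0)$.

**Just above $\alpha_0$.** Now $\omega$ is slightly below $P/Q$. Fix a large $s$. If $\alpha$ is close enough to $\alpha_0$, step $j$ discards the upper letter $q_U$. The next $s$ steps discard the lower letters $q_L+iQ$ for $0\le i<s$. After that, the only letter below $sQ$ is $Q$, which is upper. Modulo $z^{sQ}$, we get

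$$G_{j+1}\equiv\frac a{1-c}+\frac1{1-c}=F^+,\qquad K_{j+1}\equiv\Lambda(c).$$

Proposition 4.1 then gives $(T^+,K^+)$.

**Just below $\alpha_0$.** Step $j$ discards the lower letter $q_L$. The next $s$ steps discard the upper letters $q_U+iQ$ for $0\le i<s$. After that, the only letter below $sQ$ is $Q$, which is now lower. These upper letters are compatible with each other and with $Q$, while $Q$ is not compatible with itself.

So, up to weight $sQ-1$, an admissible word over $\mathcal Q_{j+1}$ is an optional $Q$ followed by a sequence of pieces. Each piece is one of these upper letters followed by an optional $Q$. The pieces are counted by $B^-$, which gives $(T^-,K^-)$.

**Comparison.** Since $F^+-F^0=ac/(1-c)\ge0$, we have $T^0\le T^+$ and $K^0\le K^+$.

Put $B^0=b/(1-c)^2$. From $ab=c$ we get $(1-c)(1-bF^0)=(1-c)^2-b$, and hence

$$T^0=\frac a{1-c}+\frac{(1-c)^{-3}}{1-B^0},\qquad K^0=2\Lambda(c)+\Lambda(B^0).$$

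Now

$$B^-=b(1+2c+2c^2+\cdots)\le b(1+2c+3c^2+\cdots)=B^0,$$

and $1+c\le(1-c)^{-3}$. Therefore $T^-\le T^0$ and $K^-\le K^0$.

Finally, $T^+=(1+a)/(1-b-2c)$. So $R^-$, $R^0$ and $R^+$ are the roots in $(0,1)$ of

$$B^-=1,\qquad B^0=1,\qquad b+2c=1, \tag{6}$$

and each series diverges there. On $(0,1)$ we have $B^-(z)<B^0(z)$, so $R^->R^0$. The equation $B^0=1$ reads $b+2c-c^2=1$, so $R^0>R^+$. ∎

### 4.3 Monotonicity

**Theorem 4.3.** For every $n$, the functions $\alpha\mapsto N(P_n,\alpha)$ and $\alpha\mapsto N(C_n,\alpha)$ are non-decreasing on $[0,\infty)$.

*Proof.* First let $\alpha>1/2$. The letters up to $n+1$, with their numerators and the signs of their errors, are determined by comparing $\omega$ with fractions of denominator at most $n+1$. The same holds for the compatibility of two letters with $q+q'\le n+1$, because

$$e_q+e_{q'}=(p+p')-(q+q')\omega .$$

Hence both functions are constant on the open intervals cut out by finitely many resonant values. At each of these values, Proposition 4.2 and the monotonicity of the operations in Proposition 4.1 show that

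$$\text{left limit}\le\text{value}\le\text{right limit}.$$

For $\alpha\le1/2$, the values were computed in Section 2.1. It remains to note that an even cycle has at least three supports when $\alpha>1/2$. These are the full set and the two alternating sets. ∎

### 4.4 A tree on which monotonicity fails

**Proposition 4.4.** There is a tree $\Gamma$ on 25 vertices with $N(\Gamma,4/11)\ge2$ and $N(\Gamma,1/2)=1$.

*Proof.* Take a root with eight children, each adjacent to two leaves.

For $\alpha=4/11$, put $1$ on the root and on the leaves, and $0$ on the children. Each child has cost $12/11$, so (1) holds. Alternatively, put $0$ on the root, $33/89$ on the children and $77/89$ on the leaves. The root has cost $96/89$ and the other vertices have cost $1$, so (1) holds again.

For $\alpha=1/2$, let $u$ be the value of a child and $w$ that of the root. By (1), $u\le1$, and the two leaves of this child have value $1-u/2$. Then (1) at the child gives $u=\max(0,(u-w)/2)$, so $u=0$. This determines the equilibrium. ∎

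## 5. The growth rate

**Theorem 5.1.** For every $\alpha>1/2$, there are constants $\rho(\alpha)\in(1,2]$ and $\gamma(\alpha)>0$ such that, as $n\to\infty$,

$$N(P_n,\alpha)\sim\gamma(\alpha)\rho(\alpha)^n,\qquad N(C_n,\alpha)\sim\rho(\alpha)^n .$$

The function $\rho$ has the following properties.

1. At every resonant value, $\rho(\alpha-)<\rho(\alpha)<\rho(\alpha+)$. In particular, $\rho$ is strictly increasing.
2. It is continuous at every non-resonant value, and its range has Hausdorff dimension $0$.
3. It increases only by jumps: for non-resonant $\alpha$,
$$\rho(\alpha)=1+\sum_{\beta<\alpha,\ \beta\text{ resonant}}\big(\rho(\beta+)-\rho(\beta-)\big).$$

We now evaluate our series at real $z\in[0,1)$, with the convention $1/F(z)=0$ when $F(z)$ diverges. By Proposition 4.1, the value $1/G_j(z)$ is obtained from $g=1/G_{j+1}(z)$ by one of the maps

$$g\mapsto\frac g{1+z^qg},\qquad g\mapsto\max(0,g-z^q). \tag{7}$$

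For $g\ge0$, both maps are continuous in $(z,g)$, and non-decreasing and $1$-Lipschitz in $g$. The following lemma shows that the late steps matter very little.

**Lemma 5.2.** At any step $j$, let $m=q_L+q_U$ and $W=z^{q_L}+1/(1-z^{q_U})$. For $0\le z<1$,

$$0\le\frac1{W(z)}-\frac1{G_j(z)}\le\frac{3z^m}{1-z}.$$

*Proof.* The series $W$ counts the word $(q_L)$ and the powers of $q_U$, which are admissible. So $W\le G_j$.

Take any admissible word over $\mathcal Q_j$, and cut out every letter that is at least $m$. In the remaining segments, scan from left to right and cut out each factor $(q_L,q_U)$ or $(q_U,q_L)$ as soon as it is met. What remains between the cuts are admissible words with at most one distinct letter, and these are counted by $W$.

The factors cut out are counted by a series at most $S=2z^m+z^m/(1-z)$. Thus $G_j\le\sum_{k\ge0}W(SW)^k$. This gives $1/G_j(z)\ge1/W(z)-S(z)$, and $S(z)\le 3z^m/(1-z)$. ∎

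*Proof of Theorem 5.1.* **Asymptotics.** Let $H$ count the admissible words over the set $\mathcal A$ of Lemma 2.2, and let $K_{\mathcal A}$ be the corresponding cyclic series. Cutting at the letter $2$ gives

$$G_0=\text{a polynomial}+\frac H{1-z^2H},\qquad K_0=K_{\mathcal A}+\Lambda(z^2H).$$

The function $g=1/H$ is non-increasing on $[0,1)$, and we claim that it is continuous. If $\omega$ is rational, $g$ is obtained from $1/F^0$ by finitely many maps (7). If $\omega$ is irrational, Lemma 5.2 and the Lipschitz property show that $g$ is a locally uniform limit of continuous functions.

Let $q_0\in\mathcal A$ be odd. We have $g(0)=1$ and $g(z)\le1/(1+z^{q_0})$. So there is a unique $z_0\in(0,1)$ with

$$g(z_0)=z_0^2 .$$

By continuity, $H$ converges in a disc of radius larger than $z_0$. The series $z^2H$ has nonnegative coefficients and contains both $z^2$ and $z^{q_0+2}$. Hence $z_0$ is the only zero of $1-z^2H$ in $|z|\le z_0$, and it is simple.

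Thus $G_0$ and $\Lambda(z^2H)$ have a unique dominant pole at $z_0$, which is simple. The principal part of $\Lambda(z^2H)$ is $1/(1-z/z_0)$. Also, $[z^n]K_{\mathcal A}\le n[z^n]H$, which is exponentially smaller than $z_0^{-n}$. This proves both asymptotic formulas with $\rho=1/z_0$. We have $\rho\le2$ because there are at most $2^n$ supports. By Theorem 4.3, $\rho$ is non-decreasing.

**Item 1.** Let $\alpha_0$ be resonant, with last step $j$. Let $G^-,G^0,G^+$ be the series obtained from $T^-,T^0,T^+$ by the operations of steps $j-1,\dots,0$. By Proposition 4.2 and Theorem 4.3, we have $G_0\le G^-$ for $1/2<\alpha<\alpha_0$, and $G_0\ge G^+$ for $\alpha>\alpha_0$. At $\alpha_0$ we have $G_0=G^0$. So it suffices to show that the radii of $G^-,G^0,G^+$ are strictly decreasing.

For continuous non-increasing functions $f,\tilde f:[0,1)\to[0,1]$ with $f(0)=\tilde f(0)=1$, write $f\succ\tilde f$ if $\tilde f$ has a first zero $R<1$ and $f>\tilde f$ on $(0,R]$. In that case, any zero of $f$ lies strictly beyond $R$. By Proposition 4.2,

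$$1/T^-\succ1/T^0\succ1/T^+ .$$

The first map in (7) preserves $\succ$, since it is strictly increasing in $g$ and fixes $0$. The second map moves the first zero of $\tilde f$ to the point $R_1<R$ where $\tilde f(R_1)=R_1^q$. On $(0,R_1]$ we have $f(z)-z^q>\tilde f(z)-z^q\ge0$, so this map also preserves $\succ$.

Therefore $1/G^-\succ1/G^0\succ1/G^+$. The first zero of each of these functions is the radius of the corresponding series, which proves the strict inequalities. Since resonant values are dense, $\rho$ is strictly increasing.

**Item 2.** Fix $\alpha_1>1/2$, and put $\zeta=1/\rho(\alpha_1)<1$. Choose $k$ with $k/(2k+1)>\omega(\alpha_1)$, and let $m>2k+1$. Remove from $[\alpha_1,\infty)$ the resonant values whose denominator is less than $m$. At most $m^2$ intervals remain.

Take $\alpha$ and $\tilde\alpha$ in the same interval. Their procedures agree until the first step with $q_L+q_U\ge m$, and by then the letter $2$ has been discarded. Lemma 5.2 and the Lipschitz property give

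$$|g(z)-\tilde g(z)|\le\frac{3z^m}{1-z}.$$

Suppose that $z_0\le\tilde z_0$. Since $z_0\le\zeta$, we get

$$0\le\tilde z_0^{\,2}-z_0^2=\tilde g(\tilde z_0)-g(z_0)\le\tilde g(z_0)-g(z_0)\le\frac{3\zeta^m}{1-\zeta}.$$

As $\rho\le2$, the oscillation of $\rho$ on each interval is at most $12\zeta^m/(1-\zeta)$.

A non-resonant $\alpha>\alpha_1$ is interior to one of the intervals for every $m$, so $\rho$ is continuous at $\alpha$. Moreover, $\rho([\alpha_1,\infty))$ is covered by finitely many points and $m^2$ intervals of length $O(\zeta^m)$. Its Hausdorff dimension is therefore $0$. Letting $\alpha_1\downarrow1/2$ along a sequence proves item 2.

**Item 3.** Take $\alpha_1<\alpha$, both non-resonant. The oscillations of $\rho$ on the intervals above add up to $O(m^2\zeta^m)$, which tends to $0$. Hence $\rho(\alpha)-\rho(\alpha_1)$ is the sum of the jumps between $\alpha_1$ and $\alpha$.

It remains to show that $\rho(\alpha_1)\to1$ as $\alpha_1\downarrow1/2$. If $\omega>k/(2k+1)$, every letter of $\mathcal A$ is at least $2k+1$. Then

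$$g(z)\ge1-\frac{z^{2k+1}}{1-z}.$$

For any fixed $z<1$, this exceeds $z^2$ once $k$ is large. So $z_0\to1$, as required. ∎

**Example 5.3.** At $\alpha=1$ we have $\omega=1/3$, and step $0$ is the last one. Thus $a=z$, $b=z^2$ and $c=z^3$. The equations (6) become

$$z^2+z^3+z^5=1,\qquad z+z^3=1,\qquad z^2+2z^3=1 .$$

The reciprocals of their roots are approximately $1.4291$, $1.4656$ and $1.5214$. Hence $\rho(\alpha)<1.43$ for $1/2<\alpha<1$, while $\rho(1)\approx1.4656$, and $\rho(\alpha)>1.52$ for all $\alpha>1$.

## References

[1] S. Aubry. Exact models with a complete devil's staircase. *Journal of Physics C* 16 (1983), 2497–2508.

[2] D. Auger, J. Cohen, A. Lobstein. Nonatomic non-cooperative neighbourhood balancing games. *Fundamenta Informaticae* 191(3–4) (2024). arXiv:2303.08507.

[3] P. Bak, R. Bruinsma. One-dimensional Ising model and the complete devil's staircase. *Physical Review Letters* 49 (1982), 249–251.

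[4] Y. Bramoullé, R. Kranton, M. D'Amours. Strategic interaction and networks. *American Economic Review* 104 (2014), 898–930.

[5] P. Flajolet, R. Sedgewick. *Analytic Combinatorics*. Cambridge University Press, 2009.

[6] J. Hančl, O. Turek. One-sided Diophantine approximations. *Journal of Physics A* 52 (2019), 045205.

[7] S. Marcus, A. M. Turner, G. Bunin. Local and collective transitions in sparsely-interacting ecological communities. *PLoS Computational Biology* 18 (2022). arXiv:2110.13603.

[8] W. Misiak, M. Dziubiński. Convergence rates of random-order best-response dynamics in public good games on networks. arXiv:2602.15986, 2026.
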